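\documentclass[conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\lev}{\operatorname{lev}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE\bf The Minimax Error of Delay-agnostic Distributed Optimization under Data-dependent Asynchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asynchronous DGD and DGD-ATC converge on strongly convex problems under every totally asynchronous schedule, with parameters that ignore the delays. When the local costs are known only through samples, the sharpest guarantees instead require the timing to be independent of the samples. This paper determines the best possible accuracy without that requirement. Consider $n$ nodes with heterogeneous, $\mu$-strongly convex and $L$-smooth losses whose gradient noise at the optimum is $\sigma$-sub-Gaussian. Suppose that the $j$th slowest node obtains at least $N_j$ samples, where $N_1\ge\max\{2,(L/\mu)^2\}$. We show that the minimax root-mean-square error equals
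\[
\frac{\sigma}{\mu n}\sum_{j\le\sqrt n}\sqrt{\frac{\ln(en/j^2)}{N_j}}
\]
up to universal constants. Hence only the $\sqrt n$ slowest nodes matter, and the mean-square error can exceed its value under independent timing by a factor of order $\sqrt n$. The lower bound holds for all algorithms. It is attained, up to a term that vanishes as communication proceeds, by a variant of the asynchronous DGD-ATC that stores its samples. This method knows neither the delays nor the $N_j$, and its guarantee holds for all totally asynchronous schedules simultaneously on any connected undirected network.
\end{abstract}

\section{Introduction}\label{sec:intro}

In distributed optimization, the nodes of a network seldom work at the same speed. A synchronous method makes every node follow the slowest one, whereas an asynchronous method lets fast nodes continue. Asynchronous methods are most useful when they can be tuned without knowing which nodes and links will be slow.

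For deterministic problems, such tuning is possible. Wu, Liu, Magn\'usson, and Johansson \cite{wu2023,wu2023long} proved that asynchronous versions of decentralized gradient descent (DGD) \cite{yuan2016} and of its adapt-then-combine variant (DGD-ATC) \cite{pu2020} converge with delay-free step-sizes when the costs are smooth and strongly convex. Their result covers \emph{every} totally asynchronous schedule in the sense of \cite{bertsekas}. It therefore does not matter what causes the delays.

In learning problems, each node knows its cost only through samples, and the cause of the delays does matter. A node can be slow because of the data that it has met: long inputs take longer to process, and an ill-conditioned local model slows down a local solver. The sharpest results on stochastic asynchronous optimization exclude this effect. They fix the computation times in advance \cite{tyurin2023,tyurin2024}, or assume that delays and samples are independent \cite{mishchenko2022}. As noted in \cite{mishchenko2022}, independence can fail in practice. To our knowledge, the best accuracy that can be reached on heterogeneous data without it has not been determined.

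This paper determines it for smooth, strongly convex losses with sub-Gaussian gradient noise. Suppose that the $j$th slowest of $n$ nodes obtains at least $N_j$ samples. In units of $\sigma/\mu$, a synchronous method has error $1/\sqrt{nN_1}$. If timing is independent of the samples, asynchrony improves this to
\begin{equation}\label{eq:psi0}
\Psi_0(N)=\frac1n\Big(\sum_{j=1}^n\frac1{N_j}\Big)^{1/2}.
\end{equation}
We show that under data-dependent timing, the correct quantity is
\begin{equation}\label{eq:psi}
\Psi(N)=\frac1n\sum_{j=1}^{q}\frac{a_j}{\sqrt{N_j}},
\end{equation}
where $q=\lfloor\sqrt n\rfloor$ and $a_j=\sqrt{\ln(en/j^2)}$. Our contributions are as follows.
\begin{enumerate}
\item We prove that every algorithm has worst-case error at least of order $\sigma\Psi(N)/\mu$, even for scalar quadratic losses and unlimited communication. In particular, $\sqrt n$ equally slow nodes remove all but a constant factor of the statistical benefit of asynchrony.
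\item We give a delay-agnostic variant of the asynchronous DGD-ATC whose limiting error matches this bound up to a universal constant, in any dimension, provided that $N_1\ge\max\{2,(L/\mu)^2\}$. The method does not know $N$.
\item We show that the standard approaches fail. The stochastic-gradient versions of the methods in \cite{wu2023} have a bias that does not vanish with the step-size, and using all available samples can lose the entire speedup in $n$.
\end{enumerate}
Optimality here refers to accuracy as a function of the sample counts. Our algorithm stores samples and evaluates empirical gradients repeatedly, and we do not claim that its computation or communication cost is optimal.

Section \ref{sec:prob} states the problem and examines existing methods. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:conv} gives the lower and upper bounds. Section \ref{sec:ex} evaluates the bounds on examples and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

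\subsection*{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\rms(X)=(\E\|X\|^2)^{1/2}$ for a random vector $X$. The second largest eigenvalue of a symmetric matrix $W$ is $\lambda_2(W)$. The relation $A\asymp B$ means that $A/B$ lies between two positive universal constants. The weights in \eqref{eq:psi} satisfy $a_1\ge\dots\ge a_q\ge1$.

If $\phi$ is $\mu$-strongly convex and $L$-smooth, then any $x$ is within distance $\|\nabla\phi(x)\|/\mu$ of its minimizer, and $x\mapsto x-\alpha\nabla\phi(x)$ is $(1-\alpha\mu)$-Lipschitz for $0<\alpha\le1/L$. We also use the following dimension-free inequality.

\begin{lemma}[Theorem 2.1, \cite{juditsky2008}]\label{lem:jn}
Let $v_1,\dots,v_m\in\R^d$ be independent with $\E v_s=0$ and $\E\exp(\|v_s\|^2/\sigma^2)\le e$. For all $\gamma\ge0$,
\[
\Pb\Big(\Big\|\sum_{s=1}^m v_s\Big\|\ge\sqrt{2m}\,(1+\gamma)\sigma\Big)\le e^{-\gamma^2/3}.
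\]
\end{lemma}

\section{Problem Formulation and Existing Algorithms}\label{sec:prob}

This section introduces the problem and the model of asynchrony, and shows why existing methods do not suffice.

\subsection{Stochastic Consensus Optimization}

Let $\mc G=(\mc V,\mc E)$ be a connected undirected graph with $\mc V=\{1,\dots,n\}$ and $n\ge2$. Node $i$ has neighbor set $\mc N_i$, and $\bar{\mc N}_i=\mc N_i\cup\{i\}$. We fix a symmetric stochastic matrix $W=(w_{ij})$ with $w_{ij}>0$ exactly when $j\in\bar{\mc N}_i$. The nodes wish to find the solution $x^\star$ of
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\operatorname{minimize}}~\sum_{i\in\mc V}f_i(x),\qquad f_i(x)=\E F_i(x;\xi_i).
\end{equation}
Node $i$ observes an initial segment of a sequence $\xi_{i,1},\xi_{i,2},\dots$ of copies of $\xi_i$. All samples are independent, and their distributions may differ between nodes.

\begin{assumption}\label{asm:cost}
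Each $F_i(\cdot;\xi)$ is $\mu$-strongly convex and $L$-smooth, and each $f_i$ is finite. We set $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{asm:noise}
For every $i\in\mc V$,
\[
\E\exp\big(\|\nabla F_i(x^\star;\xi_i)-\nabla f_i(x^\star)\|^2/\sigma^2\big)\le e.
\]
\end{assumption}

Both assumptions hold for $\ell_2$-regularized logistic regression with bounded features. No similarity between the $f_i$ is assumed.

\subsection{Schedules}

Events are ordered by an index $k=0,1,\dots$ that the nodes do not observe. A \emph{schedule} specifies
\begin{itemize}
\item the number $M_i^k\ge2$ of samples that node $i$ holds at iteration $k$, which is non-decreasing in $k$;
\item the set $\mc K_i$ of iterations at which node $i$ updates;
\item the index $s_{ij}^k\le k$ of the state of node $j\in\bar{\mc N}_i$ that node $i$ uses at $k\in\mc K_i$, with $s_{ii}^k=k$.
\end{itemize}
Nodes use sequence numbers to discard messages that arrive out of order, so $s_{ij}^k$ is non-decreasing in $k$.

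\begin{assumption}[total asynchrony \cite{bertsekas}]\label{asm:total}
Each $\mc K_i$ is infinite, and $s_{ij}^k\to\infty$ along $\mc K_i$ for all $j\in\mc N_i$.
\end{assumption}

A random schedule is \emph{oblivious} if it is independent of the samples. It is \emph{causal} if its entries at iteration $k$ are determined by the samples held before iteration $k$ and by independent random coins. The rule that generates the schedule is unknown to the algorithm.

A \emph{profile} is a vector $N$ of integers $2\le N_1\le\dots\le N_n$. A vector of counts \emph{dominates} $N$ if its $j$th smallest entry is at least $N_j$ for every $j$. A profile thus says how many nodes may be slow, but not which ones.

Given counts $M_i$, the usual estimate of $x^\star$ is
\begin{equation}\label{eq:erm}
\operatorname*{arg\,min}_x~\sum_{i\in\mc V}\frac1{M_i}\sum_{s=1}^{M_i}F_i(x;\xi_{i,s}).
\end{equation}
If the counts are oblivious and dominate $N$, a variance computation for the gradient at $x^\star$ shows that its rms error is at most $\sigma\Psi_0(N)/\mu$. The classical bound for estimating Gaussian means shows that this order is optimal.

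\subsection{Existing Algorithms under Causal Schedules}

Suppose that every update uses one new sample $\xi$. The asynchronous DGD of \cite{wu2023} then reads
\begin{equation}\label{eq:dgd}
x_i\leftarrow\sum_{j\in\bar{\mc N}_i}w_{ij}x_j-\alpha\nabla F_i(x_i;\xi),
\end{equation}
and the asynchronous DGD-ATC reads
\begin{equation}\label{eq:atc}
x_i\leftarrow\sum_{j\in\bar{\mc N}_i}w_{ij}y_j,\qquad y_i\leftarrow x_i-\alpha\nabla F_i(x_i;\xi).
\end{equation}
The sums use the most recently received values. The broadcast variable is $x_i$ in \eqref{eq:dgd} and $y_i$ in \eqref{eq:atc}.

\begin{lemma}\label{lem:fail}
There are scalar quadratic problems with $x^\star=0$ that satisfy Assumptions \ref{asm:cost}--\ref{asm:noise} and have the following properties.
\begin{enumerate}
\item There is a causal schedule, made up of sweeps through $\mc V$ and satisfying Assumption \ref{asm:total} almost surely, under which both \eqref{eq:dgd} and \eqref{eq:atc} are biased. For every $0<\alpha\le\min_iw_{ii}/\mu$, the mean of each broadcast variable at the end of a sweep converges to a limit that is at least $(1-\max_iw_{ii})\sigma/\mu$.
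\item For every $M\ge2$, there is a causal schedule with counts in $\{M,2M\}$ under which \eqref{eq:erm} has mean $\sigma/(4\mu\sqrt{2\pi M})$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:fail}.
\end{proof}

The first bias does not decrease with $\alpha$, and the second does not decrease with $n$.

\section{Asynchronous Distributed Algorithm}\label{sec:alg}

The algorithm has two parts. We first construct local costs whose sum cannot be biased much by the choice of the slow nodes. We then minimize this sum by the asynchronous DGD-ATC, whose fixed point does not depend on the schedule.

\subsection{Capped and Clipped Local Costs}

Each node splits its samples into a \emph{main} stream (odd indices) and a \emph{pilot} stream (even indices). For $r\ge0$, let $\hat f_{i,r}$ and $\check f_{i,r}$ be the averages of $F_i$ over the first $2^r$ main and pilot samples, respectively. A node with $M$ samples knows these functions for
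\[
r\le\lev(M):=\lfloor\log_2(M/2)\rfloor.
\]
The effect on the gradient of doubling the sample size is
\[
\Delta_{i,r}(x)=\nabla\hat f_{i,r+1}(x)-\nabla\hat f_{i,r}(x).
\]
This is half the difference between the average gradients over two blocks of $2^r$ samples. Exchanging the blocks changes its sign, so \emph{$\Delta_{i,r}$ has a symmetric distribution whatever the distribution of the data}. It can therefore be clipped without introducing bias.

Let $\ell=(\ell_1,\dots,\ell_n)$, $\ell_i=\lev(M_i)$, be the levels of a vector of counts, and let $\ell_{(1)}\le\dots\le\ell_{(n)}$ be its sorted entries. With $J=\lceil\log_2n\rceil$, define the cap
\begin{equation}\label{eq:cap}
\Lambda=\min\{\ell_{(q)},\ \ell_{(1)}+J\}
\end{equation}
and set $\Lambda_i=\min\{\ell_i,\Lambda\}$. For $\ell_{(1)}\le r<\Lambda$, let
\[
\mc S_r=\{i:\ell_i\le r\}
\]
be the set of nodes that cannot compute $\Delta_{i,r}$. Then $1\le|\mc S_r|<q$. Let $\nu_r$ be the largest power of two that does not exceed $|\mc S_r|$, and define
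\[
t_{r,\nu}=3\sigma2^{-r/2}a_\nu,\qquad t_r=t_{r,\nu_r}.
\]
Let $\Gamma_t(v)$ be $v$ minus its projection onto the ball of radius $t$ centered at the origin. The map $\Gamma_t$ is odd and $1$-Lipschitz, and $\|v-\Gamma_t(v)\|\le t$. Given an \emph{anchor} $b\in\R^d$, the local cost of node $i$ is
\begin{equation}\label{eq:phi}
\phi_i(x;\ell,b)=\hat f_{i,\Lambda_i}(x)-\sum_{r=\ell_{(1)}}^{\Lambda_i-1}\big\langle\Gamma_{t_r}(\Delta_{i,r}(b)),x\big\rangle.
\end{equation}
It is $\mu$-strongly convex and $L$-smooth, and it uses only samples that node $i$ holds.

In words, no node uses a doubling of the sample size that $q$ or more nodes have missed. If fewer have missed it, the doubling is used, but its effect on the gradient at $b$ is clipped. The more nodes have missed it, the tighter the clipping. The ideal anchor is $x^\star$. As a substitute we use the pilot estimate
\[
\check x_r=\operatorname*{arg\,min}_x\sum_{i\in\mc V}\check f_{i,r}(x)
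\]
at a level $r$ that all nodes have reached.

\subsection{Asynchronous Implementation}

All nodes must use the same vector $\ell$. Otherwise, the schedule could decide from the data which nodes use which cap. We therefore divide the execution into \emph{runs}, which are timed by a counter. It starts at $c_i^0=0$ and follows
\begin{equation}\label{eq:counter}
c_i^{k+1}=\begin{cases}1+\min_{j\in\bar{\mc N}_i}c_j^{s_{ij}^k},&k\in\mc K_i,\\ c_i^k,&\text{otherwise}.\end{cases}
\end{equation}
The counter measures how many complete rounds of information exchange have taken place. It never prevents a node from updating.

For $p\ge1$, let $T_p=2^{p+1}n$. Run $p$ consists of the updates whose new counter lies in $[T_p,T_{p+1})$, and it uses the step-size
\[
\alpha_p=\min\Big\{\frac1L,\frac{2\ln T_p}{\mu T_p}\Big\}.
\]
Shortly before run $p$, every node reports its current level, and the reports are relayed through the network. Let $\ell^p$ be the vector of reported levels. The cost of node $i$ in run $p$ is
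\[
\phi_i^p=\begin{cases}\check f_{i,\ell^p_{(1)}},&p\text{ odd},\\ \phi_i(\cdot\,;\ell^p,b_i),&p\text{ even},\end{cases}
\]
where $b_i$ is the node's result from run $p-1$. Its result from the latest even run is its output $z_i$. Algorithm \ref{alg:main} gives the details, and Appendix \ref{app:upper} shows that every node knows $\ell^p$ when it enters run $p$.

\begin{algorithm}[tb]
\caption{Asynchronous DGD-ATC with capped and clipped costs}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} The nodes agree on $n,\mu,L,\sigma$, the weights $w_{ij}$, and a point $x^0$.
\STATE Each node sets $x_i=y_i=z_i=y_{ij}=x^0$ and $c_i=c_{ij}=0$ for all $j\in\mc N_i$.
\FOR{each activation of node $i\in\mc V$}
\STATE set $(y_{ij},c_{ij})$ from the newest message of each $j\in\mc N_i$, and store the reports attached to it.
\STATE set $c_i\leftarrow1+\min\{c_i,\min_{j\in\mc N_i}c_{ij}\}$.
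\IF{$T_p\le c_i<T_{p+1}$ for some $p\ge1$}
\STATE set $x_i\leftarrow x^0$ if $c_i=T_p$, and otherwise $x_i\leftarrow w_{ii}y_i+\sum_{j\in\mc N_i}w_{ij}y_{ij}$.
\STATE set $y_i\leftarrow x_i-\alpha_p\nabla\phi_i^p(x_i)$.
\ENDIF
\IF{$c_i$ has just increased to $T_p-n$ for some $p\ge1$}
\STATE set $b_i\leftarrow x_i$ if $p$ is even, and $z_i\leftarrow x_i$ if $p$ is odd.
\STATE create the report $(i,p,\lev(M_i))$.
\ENDIF
\STATE broadcast $(y_i,c_i)$. If $T_p-n\le c_i\le T_p$, attach all known reports for run $p$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We begin with a lower bound for all algorithms. By an \emph{estimator} we mean any measurable function of the schedule, of all samples that the nodes ever hold, and of independent random coins. It may be designed with knowledge of the profile.

\begin{theorem}[lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. For every $n\ge2$, every profile $N$, and every estimator $\hat x$, there are a scalar quadratic problem satisfying Assumptions \ref{asm:cost}--\ref{asm:noise} and a causal schedule such that
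\[
\rms(\hat x-x^\star)\ge c\,\frac\sigma\mu\Psi(N).
\]
In this schedule, the counts dominate $N$ for all $k\ge1$, every node updates at every iteration, and there are no communication delays. The minimizers of the $f_i$ have magnitude at most $8n\sigma\Psi(N)/\mu$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The schedule in the proof is simple. A node stops receiving samples with a small probability if the mean of its own samples crosses a threshold. The stops are cancelled if they would violate the profile. Since the estimator sees all samples, the bound applies in particular to stochastic-gradient methods, with $M_i$ counting the gradients that node $i$ has completed.

We next show that the costs \eqref{eq:phi} attain this bound. Let $\mc L(N)$ be the set of level vectors of counts that dominate $N$, and define
\begin{align*}
U_N^\star&=\sup_{\ell\in\mc L(N)}\Big\|\frac1n\sum_{i\in\mc V}\nabla\phi_i(x^\star;\ell,x^\star)\Big\|,\\
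U_N&=\sup_{\ell\in\mc L(N),\ h\ge\lev(N_1)}\Big\|\frac1n\sum_{i\in\mc V}\nabla\phi_i(x^\star;\ell,\check x_h)\Big\|.
\end{align*}
These random variables depend on the samples but not on the schedule.

\begin{lemma}\label{lem:stat}
Under Assumptions \ref{asm:cost}--\ref{asm:noise}, $\rms(U_N^\star)\le70\sigma\Psi(N)$ and
\begin{equation}\label{eq:UN}
\rms(U_N)\le70\Big(1+\frac{3\kappa}{\sqrt{N_1}}\Big)\sigma\Psi(N).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:stat}.
\end{proof}

\begin{theorem}[upper bound]\label{thm:upper}
Suppose that Assumptions \ref{asm:cost}--\ref{asm:noise} hold. There is a random variable $Y$, depending only on the samples, for which the following holds almost surely. Take any schedule, any profile $N$, and any integer $m\ge n$. If the counts dominate $N$ at the first iteration $k$ with $\max_jc_j^k\ge m$, then the outputs of Algorithm \ref{alg:main} satisfy
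\begin{equation}\label{eq:main}
\|z_i^k-x^\star\|\le\frac{U_N}\mu+Y\,\frac{\ln m}{m}
\end{equation}
for all $i$ and $k$ with $c_i^k\ge32m$. With $\zeta=\max_i\|\nabla f_i(x^\star)\|$,
\[
\rms(Y)\le\frac{288J\kappa^4n}{(1-\lambda_2(W))^2}\Big(\|x^0-x^\star\|+\frac{\sqrt n(2\zeta+10\sigma)}{\mu}\Big).
\]
Under Assumption \ref{asm:total}, every counter tends to infinity.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

In Theorem \ref{thm:upper}, the samples are drawn first and the bound then holds for all schedules at once, as in the deterministic theory of \cite{wu2023}. The schedule may even depend on samples that have not yet arrived. The network and the heterogeneity enter only through the second term of \eqref{eq:main}. Under partial asynchrony, where each node updates at least once in any $B+1$ consecutive iterations and $k-s_{ij}^k\le D$, the counters satisfy $c_i^k\ge\lfloor k/(B+D+1)\rfloor$ (Appendix \ref{app:upper}).

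To combine the two theorems, define the minimax error
\[
\mc R(N)=\inf\sup\ \rms\Big(\limsup_{k\to\infty}\max_{i\in\mc V}\|z_i^k-x^\star\|\Big).
\]
The infimum is over all algorithms on $\mc G$ with outputs $z_i^k$. The supremum is over all problems, of any dimension, that satisfy Assumptions \ref{asm:cost}--\ref{asm:noise}, and over all causal schedules that satisfy Assumption \ref{asm:total} and whose counts eventually dominate $N$.

\begin{corollary}[minimax error]\label{cor:minimax}
If $N_1\ge\kappa^2$, then
\[
c\,\frac\sigma\mu\Psi(N)\le\mc R(N)\le280\,\frac\sigma\mu\Psi(N),
\]
and Algorithm \ref{alg:main} attains the upper bound for all such profiles simultaneously. Moreover, under Assumptions \ref{asm:cost}--\ref{asm:noise} it holds almost surely that $z_i^k\to x^\star$ for every schedule that satisfies Assumption \ref{asm:total} and whose counts all tend to infinity.
\end{corollary}
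\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\subsection{Comparison with Related Methods}

We group the closest work according to what it assumes about timing.

\noindent\textbf{\emph{deterministic costs}}: The results of \cite{wu2023,wu2023long} hold for all totally asynchronous schedules, but they use exact gradients. Our analysis of a single run is their contraction argument in the block maximum norm. The stochastic version \eqref{eq:dgd} is studied under bounded delays in \cite{zhou2025}, where it is observed that this argument does not pass through expectations. Lemma \ref{lem:fail} shows that under causal schedules the obstacle lies in the method itself.

\noindent\textbf{\emph{timing independent of the samples}}: For heterogeneous costs and given computation times, optimal time complexities are established in \cite{tyurin2023} with a server and in \cite{tyurin2024} on networks. Their statistical term corresponds to $\Psi_0$. The gradient estimator of \cite{tyurin2023} averages the nodes' sample means, as in \eqref{eq:erm}. The analysis of heterogeneous costs in \cite{even2023} uses independently sampled activations. Theorem \ref{thm:lower} shows that no algorithm can retain the rate $\Psi_0$ for all profiles when independence is dropped.

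\noindent\textbf{\emph{bounded or adversarial delays}}: The gradient-push method of \cite{spiridonoff2020} tolerates bounded delays and message losses. Its leading error term is that of a centralized method that advances at the pace of the slowest node, which corresponds to $1/\sqrt{nN_1}$. Up to a constant, $\Psi$ is never larger than this, and it can be smaller by a factor of order $\sqrt{n/\ln n}$. An adaptive adversarial scheduler is considered in \cite{alistarh2018} for shared-memory SGD. There, all workers sample from one distribution, so no worker holds information that the others lack.

\noindent\textbf{\emph{related ideas in other fields}}: It is well known that data-dependent missingness and stopping bias sample means \cite{rubin1976,shin2021}. The transition at $\sqrt n$ and the factor $\ln(en/j^2)$ also occur in the estimation of the sum of a sparse Gaussian mean vector \cite{collier2017}. Our choice of thresholds, and the hiding of a few shifted coordinates among many, follow that problem. Here, however, the means are not sparse, and the sparse object is the set of nodes that the schedule selects. The telescoping over doubled sample sizes is borrowed from multilevel Monte Carlo \cite{giles2008}, and the counter \eqref{eq:counter} is a non-blocking form of the synchronizer in \cite{awerbuch1985}.

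\section{Examples}\label{sec:ex}

Comparing the sum with an integral gives $\sum_{j\le\nu}a_j^2\le\nu(a_\nu^2+2)$ for $\nu\le q$, and $\sum_{j\le q}a_j^2\le3\sqrt n$. By the Cauchy--Schwarz inequality, $\sum_{j\le\nu}a_j\asymp\nu a_\nu$ and
\begin{equation}\label{eq:price}
\Psi(N)^2\le3\sqrt n\,\Psi_0(N)^2,\qquad\Psi(N)^2\le\frac3{nN_1}.
\end{equation}

\emph{Two speeds.} Let $N_j=M$ for $j\le\nu$ and $N_j=nM$ for $j>\nu$, where $\nu\ge1$. Table \ref{tab:two} lists the mean-square errors in units of $\sigma^2/(\mu^2n^2M)$. Under oblivious timing, asynchrony gains a growing factor whenever $\nu=o(n)$. Under causal timing, it does so only if $\nu=o(\sqrt n)$. The case $\nu=q$ shows that the factor $\sqrt n$ in \eqref{eq:price} cannot be improved.

\begin{table}[!htb]
\centering
\caption{Order of the mean-square error with $\nu$ slow nodes.}\label{tab:two}
\begin{tabular}{c|c|c}
\hline
 & $\nu\le\sqrt n$ & $\nu\ge\sqrt n$\\
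\hline
synchronous method & $n$ & $n$\\
minimax, causal timing & $\nu^2\ln(en/\nu^2)$ & $n$\\
minimax, oblivious timing & $\nu$ & $\nu$\\
\hline
\end{tabular}
\end{table}

\emph{Sampling times.} Suppose that $N_j=\lfloor t/\tau_j\rfloor$ at time $t$, where $\tau_1\ge\dots\ge\tau_n$. For large $t$, the mean-square error is of order $\sigma^2\bar\tau/(\mu^2nt)$. Here $\bar\tau=\tau_1$ for a synchronous method, $\bar\tau=\frac1n\sum_j\tau_j$ under oblivious timing, and
\[
\bar\tau=\Big(\frac1{\sqrt n}\sum_{j\le q}a_j\sqrt{\tau_j}\Big)^2
\]
under causal timing. For $\tau_j=(n/j)^\gamma$ with a fixed $\gamma\in(0,1)$, these three values have orders $n^\gamma$, $1$, and $n^{\gamma/2}$. If the counters grow in proportion to $t$, the second term in \eqref{eq:main} is $O(\ln t/t)$ and is eventually negligible.

\section{Conclusion}\label{sec:concl}

We have determined, up to universal constants, the minimax error of asynchronous distributed optimization when timing may depend on the data. The result covers smooth, strongly convex losses with sub-Gaussian gradient noise, once the slowest node has $\kappa^2$ samples. The error is governed by the $\sqrt n$ slowest nodes, and it is attained under total asynchrony by a method that has no information about the delays. Open problems include heavy-tailed noise, non-convex losses, and whether the same bound can be attained without storing samples.

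\appendix

\subsection{Proof of Lemma \ref{lem:fail}}\label{app:fail}

\textbf{1)} Let $F_i(x;\xi)=\mu x^2/2+\xi x$, where $\xi=\pm\sigma$ with equal probability. Without communication delays, the broadcast variable obeys
\[
v_i\leftarrow\sum_jA_{ij}v_j-\alpha\xi,
\]
with $A=W-\alpha\mu I$ for \eqref{eq:dgd} and $A=(1-\alpha\mu)W$ for \eqref{eq:atc}. In both cases, $A$ is non-negative with row sums $1-\alpha\mu$. Put $\beta_i=A_{ii}\le w_{ii}<1$.

The nodes take turns in cyclic order. During its turn, a node updates until it draws $\xi=-\sigma$. The number $G$ of updates satisfies $\Pb(G=g)=2^{-g}$ and is independent of the past. The turn replaces $v_i$ by
\[
\beta_i^Gv_i+\frac{1-\beta_i^G}{1-\beta_i}\sum_{j\ne i}A_{ij}v_j+\alpha\sigma\Big(1-\frac{\beta_i-\beta_i^G}{1-\beta_i}\Big).
\]
Since $\E\beta_i^G=\beta_i/(2-\beta_i)$, the means $\bar v_j=\E v_j$ are updated by
\[
\bar v_i\leftarrow\frac{\beta_i\bar v_i+2\sum_{j\ne i}A_{ij}\bar v_j+2\alpha\sigma(1-\beta_i)}{2-\beta_i}.
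\]
The coefficients of $\bar v$ are non-negative and sum to at most $1-\alpha\mu$. A sweep is therefore a contraction in the maximum norm. Its fixed point is $\bar v=\alpha\sigma(I-A)^{-1}(\mathbf 1-\beta)$. The claim follows because $(I-A)^{-1}$ is non-negative with row sums $1/(\alpha\mu)$.

\textbf{2)} Let $F_i(x;\xi)=\mu(x-\xi)^2/2$, where $\xi$ is Gaussian with mean zero and standard deviation $s=\sigma/(2\mu)$. The expectation in Assumption \ref{asm:noise} equals $\sqrt2$. Give each node $M$ samples, and give it $M$ more if their mean $\bar\xi$ is negative. The final sample mean has expectation
\[
\E[\bar\xi\,1_{\{\bar\xi\ge0\}}]+\tfrac12\E[\bar\xi\,1_{\{\bar\xi<0\}}]=\frac{s}{2\sqrt{2\pi M}},
\]
and \eqref{eq:erm} is the average of the final sample means.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $\Psi=\Psi(N)$ and $s=\sigma/(2\mu)$. Let $F_i(x;\xi)=\mu(x-\xi)^2/2$, where $\xi_i$ is Gaussian with mean $\theta_i$ and variance $s^2$. Then $x^\star=\frac1n\sum_i\theta_i$, and Assumptions \ref{asm:cost}--\ref{asm:noise} hold as above.

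Suppose first that $n<256$, so that $n\Psi\le39/\sqrt{N_1}$. Give $N_1$ samples to node $1$ and $N_n$ samples to the others. Let $\theta_1=\pm s/(2\sqrt{N_1})$, and let the other means be zero. The two laws of the data have total variation distance below $1/2$. For one of them, $|\hat x-x^\star|\ge s/(2n\sqrt{N_1})$ with probability at least $1/4$, which proves the claim. From now on, let $n\ge256$.

\textbf{Step 1: parameters.} Let $R\ge0$ be the largest integer with $2^R\le\sqrt n/16$. For $r=0,\dots,R$, define
\[
u_r=\frac{2^r}{\sqrt n},\quad n_r=\lfloor n\sqrt{u_r}\rfloor,\quad m_r=\frac{2^r}{32},\quad\pi_r=\frac{m_r}{n_ru_r}.
\]
Since $u_R\le1/16$, we have $\sum_r\sqrt{u_r}\le1$. We can therefore choose disjoint groups of nodes of sizes $n_0,\dots,n_R$. From $n_r\ge n\sqrt{u_r}/2$, we obtain $\pi_r\le1/16$ and
\begin{equation}\label{eq:budget}
\sum_rn_ru_r\pi_r^2=\sum_r\frac{m_r^2}{n_ru_r}\le\sum_r\frac{\sqrt{u_r}}{512}\le\frac1{512}.
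\end{equation}

For a standard Gaussian $Z$, define $\gamma_r$ by $\Pb(Z>\gamma_r)=u_r$. Then $\gamma_r>3/2$. The bounds
\[
e^{-(\gamma+1)^2/2}/\sqrt{2\pi}\le\Pb(Z>\gamma)\le e^{-\gamma^2/2}
\]
and the identity $a_{2^r}^2=1+2\ln(1/u_r)$ give
\begin{equation}\label{eq:gamma}
a_{2^r}/3\le\gamma_r\le a_{2^r}.
\end{equation}
The sequence $a_j/\sqrt{N_j}$ is non-increasing, and $q<32\cdot2^R$. Grouping its first $2^{R+1}-1$ terms dyadically and bounding each remaining term by term $2^R$ gives
\begin{equation}\label{eq:dyadic}
n\Psi\le33\sum_{r=0}^R\frac{2^ra_{2^r}}{\sqrt{N_{2^r}}}.
\end{equation}

\textbf{Step 2: the schedule.} Draw a uniform sign $\omega\in\{+1,-1\}$. Independently, draw the $\theta_i$ independently and uniformly from $[-A,A]$, where $A=16sn\Psi$. It suffices to bound the mean-square error averaged over $(\omega,\theta)$, because some fixed pair is then at least as bad.

At iteration $0$, each node $i$ in group $r$ holds $N_{2^r}$ samples, and the nodes outside the groups hold $N_n$. For $i$ in group $r$, write the sample mean as
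\[
\bar\xi_i=\theta_i+sZ_i/\sqrt{N_{2^r}}.
\]
If $\omega Z_i>\gamma_r$, \emph{mark} node $i$ with probability $\pi_r$, using an independent coin. Let $S_r$ be the set of marked nodes in group $r$, and let $S=\bigcup_rS_r$. The law of $S$ does not depend on $(\omega,\theta)$, and $\E|S_r|=m_r$.

Put $d_0=1$ and $d_r=2^{r-1}$ for $r\ge1$. Let $\mc A$ be the event that $|S_r|\le d_r$ for all $r$. On $\mc A$, the marked nodes receive no further samples, and all other nodes hold $N_n$ samples from iteration $1$ on. Outside $\mc A$, all nodes hold $N_n$ samples from iteration $1$ on. All nodes update at every iteration without delay.

This schedule is causal. On $\mc A$, groups $0,\dots,r$ contain at most $2^r$ marked nodes in total. The $j$th marked node, in order of groups, thus belongs to a group with $2^r\ge j$ and holds $N_{2^r}\ge N_j$ samples. Hence the counts dominate $N$.

Define
\[
G(S)=\sum_{r=0}^R|S_r|\frac{s\gamma_r}{\sqrt{N_{2^r}}}.
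\]
On $\mc A$, \eqref{eq:gamma} and the monotonicity of $a_j/\sqrt{N_j}$ give $G(S)\le sn\Psi$.

Since $m_r\le d_r/16$, Chebyshev's inequality gives
\[
\sum_r\Pb(|S_r|>d_r)\le\sum_r\frac{16}{225d_r}<\frac14.
\]
By Markov's inequality, the probability that at least $d_r$ nodes in group $r$ other than a given node $i$ are marked is at most $1/16$. The marks are independent, so $\Pb(\mc A\mid i\in S)\ge1/2$. Together with \eqref{eq:gamma}--\eqref{eq:dyadic}, this yields
\begin{equation}\label{eq:signal}
\E[G(S)1_{\mc A}]\ge\frac12\sum_r\frac{m_rs\gamma_r}{\sqrt{N_{2^r}}}\ge\frac{sn\Psi}{6336}.
\end{equation}

\textbf{Step 3: the sign cannot be detected.} Condition on a value of $S$ for which $\mc A$ holds. This fixes the schedule. Given also $\omega$, the nodes are independent. We additionally reveal $\theta_i$ to the estimator for every $i\notin S$. Let $P_+$ and $P_-$ be the laws of all its observations under the two signs.

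In a Gaussian sample, the deviations from the sample mean are independent of that mean. Consequently, the only observed quantities whose laws depend on $\omega$ are $\bar\xi_i$ for marked nodes and $Z_i$ for unmarked nodes in the groups.

Consider a marked node in group $r$. Its $\bar\xi_i$ is a uniform variable on $[-A,A]$ plus an independent shift. The shift has mean magnitude at most $2s\gamma_r/\sqrt{N_{2^r}}$, because $\E[Z\mid Z>\gamma]\le\gamma+1/\gamma$. Shifting the uniform law by $v$ changes it by at most $|v|/(2A)$ in total variation. The marked nodes therefore contribute at most $2G(S)/A\le1/8$ to the distance between $P_+$ and $P_-$.

Consider next an unmarked node in group $r$. With respect to the standard Gaussian law, $Z_i$ has density
\[
\frac{1-\pi_r1_{\{\omega z>\gamma_r\}}}{1-\pi_ru_r}.
\]
The Hellinger affinity between the two signs is
\[
1-\frac{u_r(1-\sqrt{1-\pi_r})^2}{1-\pi_ru_r}\ge1-2u_r\pi_r^2.
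\]
Affinities multiply over independent nodes. By \eqref{eq:budget}, the joint affinity $\rho$ is at least $1-1/256$. The unmarked nodes thus contribute at most $\sqrt{1-\rho^2}<1/8$. In total, the distance between $P_+$ and $P_-$ is at most $1/4$.

\textbf{Step 4: conclusion.} The quantity
\[
X=\sum_{i\notin S}\theta_i+\sum_{i\in S}\bar\xi_i
\]
is observed. If $\omega=+1$, then $nx^\star\le X-G(S)$. If $\omega=-1$, then $nx^\star\ge X+G(S)$. By Step 3,
\[
P_+(n\hat x\ge X)+P_-(n\hat x<X)\ge3/4.
\]
Given $S$, the event $n|\hat x-x^\star|\ge G(S)$ therefore has probability at least $3/8$. Hence
\[
n^2\,\E|\hat x-x^\star|^2\ge\tfrac38\E[G(S)^21_{\mc A}]\ge\tfrac38\big(\E[G(S)1_{\mc A}]\big)^2,
\]
and \eqref{eq:signal} completes the proof.

\subsection{Proof of Lemma \ref{lem:stat}}\label{app:stat}

The functions $\hat f_{i,r}$ and $\Delta_{i,r}$ are defined for all $r$ through the infinite sample sequences, whether or not the nodes receive the samples involved. Write $\Psi=\Psi(N)$ and
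\[
K_r=\min\big\{q,\ |\{j:\lev(N_j)\le r\}|\big\},\qquad H_r=\sum_{j\le K_r}a_j.
\]
Then $H_r\ge K_r$. For $\ell\in\mc L(N)$ and $\ell_{(1)}\le r<\Lambda$, we have $|\mc S_r|\le K_r$. Hence $\nu_r$ belongs to the set $\mc D_r$ of powers of two in $[1,K_r]$.

Since $2^{\lev(M)}>M/4$,
\begin{equation}\label{eq:geo}
\sum_{r\ge\lev(M)}2^{-r/2}\le\frac7{\sqrt M}.
\end{equation}
For $j\le q$, the condition $j\le K_r$ is equivalent to $r\ge\lev(N_j)$. Exchanging the order of summation gives
\begin{equation}\label{eq:Hsum}
\sum_{r\ge0}2^{-r/2}H_r\le7n\Psi.
\end{equation}

\textbf{Step 1: the clipped-off parts nearly cancel.} Put $\Delta^\star_{i,r}=\Delta_{i,r}(x^\star)$ and $\sigma_r=\sigma2^{-r/2}$. The vector $2^{r+1}\Delta^\star_{i,r}$ is a signed sum of $2^{r+1}$ independent centered gradients. By Lemma \ref{lem:jn},
\[
\Pb\big(\|\Delta_{i,r}^\star\|\ge(1+\gamma)\sigma_r\big)\le e^{-\gamma^2/3}.
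\]
Since $t_{r,\nu}\ge(1+\sqrt3a_\nu)\sigma_r$,
\[
\E\|\Gamma_{t_{r,\nu}}(\Delta^\star_{i,r})\|^2\le\sigma_r^2\int_0^\infty2ue^{-a_\nu^2-u^2/3}\,du=\frac{3\sigma_r^2\nu^2}{en}.
\]
The vectors $\Gamma_{t_{r,\nu}}(\Delta^\star_{i,r})$, $i\in\mc V$, are independent, and they have mean zero by symmetry. Using $\sum_{\nu\in\mc D_r}\nu^2\le4K_r^2/3$, we get
\begin{equation}\label{eq:excess}
\rms\Big(\max_{\nu\in\mc D_r}\Big\|\sum_{i\in\mc V}\Gamma_{t_{r,\nu}}(\Delta^\star_{i,r})\Big\|\Big)\le2\sigma_rH_r,
\end{equation}
where a maximum over the empty set is zero.

\textbf{Step 2: the ideal anchor.} Substitute
\[
\nabla\hat f_{i,\Lambda_i}=\nabla\hat f_{i,\Lambda}-\sum_{r=\Lambda_i}^{\Lambda-1}\Delta_{i,r}
\]
into \eqref{eq:phi}. For $r<\Lambda$, we have $r\ge\Lambda_i$ exactly when $i\in\mc S_r$. Therefore,
\begin{equation}\label{eq:decomp}
\begin{split}
\sum_{i\in\mc V}\nabla\phi_i(x^\star;\ell,x^\star)={}&\sum_{i\in\mc V}\nabla\hat f_{i,\Lambda}(x^\star)\\
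&-\sum_{r=\ell_{(1)}}^{\Lambda-1}\sum_{i\in\mc S_r}\big(\Delta^\star_{i,r}-\Gamma_{t_r}(\Delta^\star_{i,r})\big)\\
&-\sum_{r=\ell_{(1)}}^{\Lambda-1}\sum_{i\in\mc V}\Gamma_{t_r}(\Delta^\star_{i,r}).
\end{split}
\end{equation}
The identity of the slow nodes appears only in the second term. We bound each term uniformly over $\ell\in\mc L(N)$.

For a fixed $\Lambda$, the first term has mean $\sum_i\nabla f_i(x^\star)=0$. Its rms is at most $\sigma\sqrt n\,2^{-\Lambda/2}$, since Assumption \ref{asm:noise} bounds the variance of each gradient by $\sigma^2$. By \eqref{eq:cap}, $\Lambda\ge\min\{\lev(N_q),\lev(N_1)+J\}$. Bounding the supremum over $\Lambda$ by the sum, using \eqref{eq:geo} and $\sqrt n\le2q$, gives an rms of at most
\[
7\sigma\max\Big\{\frac{\sqrt n}{\sqrt{N_q}},\frac1{\sqrt{N_1}}\Big\}\le14\sigma n\Psi.
\]

In the second term, level $r$ contributes at most
\[
|\mc S_r|t_r\le6\sigma_r\nu_ra_{\nu_r}\le6\sigma_rH_r.
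\]
In the third term, level $r$ is controlled by \eqref{eq:excess}. By \eqref{eq:Hsum}, these two terms together have rms at most $56\sigma n\Psi$. This proves $\rms(U_N^\star)\le70\sigma\Psi$.

\textbf{Step 3: the pilot anchor.} Fix $r\ge0$, $\nu\in\mc D_r$, and $h\ge\lev(N_1)$, and let
\[
D_i=\Gamma_{t_{r,\nu}}(\Delta_{i,r}(\check x_h))-\Gamma_{t_{r,\nu}}(\Delta^\star_{i,r}).
\]
Condition on the pilot streams, which determine $\check x_h$. The $D_i$ are then independent. They have mean zero, because exchanging the two blocks of main samples changes their sign.

The vector $2^{r+1}(\Delta_{i,r}(\check x_h)-\Delta^\star_{i,r})$ is a signed sum of $2^{r+1}$ independent centered vectors, each with second moment at most $L^2\|\check x_h-x^\star\|^2$. Moreover, $\Gamma_t$ is $1$-Lipschitz, and strong convexity gives $\rms(\check x_h-x^\star)\le\sigma/(\mu\sqrt{n2^h})$. Thus
\[
\E\Big\|\sum_{i\in\mc V}D_i\Big\|^2=\sum_{i\in\mc V}\E\|D_i\|^2\le\kappa^2\sigma^22^{-(r+1+h)}.
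\]
For every set $\mc S$ with $|\mc S|<2\nu$, the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_{i\notin\mc S}D_i\Big\|\le\Big\|\sum_{i\in\mc V}D_i\Big\|+\Big(2\nu\sum_{i\in\mc V}\|D_i\|^2\Big)^{1/2}.
\]
Call the right-hand side $B_{r,\nu,h}$. It does not depend on $\mc S$, and its rms is at most $3\nu\kappa\sigma2^{-(r+1+h)/2}$.

Moving the anchor from $x^\star$ to $\check x_h$ changes $\sum_i\nabla\phi_i(x^\star)$ by one sum of this form for each level, with $\mc S=\mc S_r$ and $\nu=\nu_r$. Hence
\[
nU_N\le nU_N^\star+\sum_{r\ge0}\sum_{\nu\in\mc D_r}\sum_{h\ge\lev(N_1)}B_{r,\nu,h}.
\]
By $\sum_{\nu\in\mc D_r}\nu\le2H_r$, \eqref{eq:geo}, and \eqref{eq:Hsum}, the triple sum has rms at most
\[
\frac{6\kappa\sigma}{\sqrt2}\cdot\frac7{\sqrt{N_1}}\cdot7n\Psi\le\frac{210\kappa\sigma n\Psi}{\sqrt{N_1}}.
\]
This proves \eqref{eq:UN}.

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

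Steps 1 and 2 are deterministic and hold for every schedule. Step 3 combines them with the definition of $U_N$.

\textbf{Step 1: counters and reports.} Since $s_{ij}^k$ is non-decreasing in $k$, induction on $k$ in \eqref{eq:counter} shows that every counter is non-decreasing. Since $s_{ii}^k=k$, a counter increases by at most one per update. It also follows that $c_i^k\le c_j^k+1$ for $j\in\mc N_i$. As $\mc G$ is connected,
\begin{equation}\label{eq:spread}
|c_i^k-c_j^k|\le n-1,\qquad\forall i,j\in\mc V.
\end{equation}

Suppose that all counters are at least $c$ at iteration $k$. Under Assumption \ref{asm:total}, each node eventually performs an update in which all indices read are at least $k$. Its counter is then at least $c+1$, so the counters tend to infinity. Under partial asynchrony, this has happened by iteration $k+D+B+1$, which gives $c_i^k\ge\lfloor k/(B+D+1)\rfloor$.

We claim that for $0\le r\le n-1$, a node with counter at least $T_p-n+r$ knows the reports for run $p$ of all nodes within distance $r$. For $r=0$, this holds by construction. For $r\ge1$, consider the update at which its counter first reaches $T_p-n+r$. The message that it uses from each neighbor has counter $T_p-n+r-1$ or $T_p-n+r$. That message therefore carries all reports for run $p$ known to its sender, and the claim follows by induction. Thus every node knows $\ell^p$ before it enters run $p$.

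\textbf{Step 2: a single run.} Fix $p$, and abbreviate $T=T_p$, $\alpha=\alpha_p$, and $\phi_j=\phi_j^p$. The \emph{result} of node $i$ is its value $\tilde x_i$ of $x_i$ after the update at which its counter first reaches $T_{p+1}-n$. Let $C=6\kappa\sqrt n/(1-\lambda_2(W))$. We show that for every $x^\circ\in\R^d$, with $g_j=\nabla\phi_j(x^\circ)$ and $\bar g=\frac1n\sum_jg_j$,
\begin{equation}\label{eq:run}
\|\tilde x_i-x^\circ\|\le\frac{\|\bar g\|}{\mu}+\frac{C\ln T}{T}\Big(\|x^0-x^\circ\|+\frac{\max_j\|g_j\|}{\mu}\Big).
\end{equation}

Let $u_1,\dots,u_n$ be the solution of
\[
u_j-\sum_lw_{jl}u_l=g_j-\bar g,\qquad\sum_ju_j=0.
\]
It satisfies
\[
\bar u:=\max_j\|u_j\|\le\frac{\sqrt n\max_j\|g_j\|}{1-\lambda_2(W)}.
\]
Set $x_j^\circ=x^\circ-\alpha\sum_lw_{jl}u_l$. Then
\[
x_l^\circ-\alpha\nabla\phi_l(x_l^\circ)=x^\circ-\alpha u_l-\alpha\bar g-\alpha\big(\nabla\phi_l(x_l^\circ)-g_l\big),
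\]
so the $x_j^\circ$ form an approximate fixed point of DGD-ATC:
\begin{equation}\label{eq:approx}
\Big\|\sum_lw_{jl}\big(x_l^\circ-\alpha\nabla\phi_l(x_l^\circ)\big)-x_j^\circ\Big\|\le\alpha\|\bar g\|+\alpha^2L\bar u.
\end{equation}

By \eqref{eq:spread}, when node $i$ obtains its result, every node has entered run $p$ and none has left it. Consider the updates of run $p$ up to that moment. We claim that an update of node $j$ with new counter $c$ produces a point with
\begin{equation}\label{eq:induct}
\|x_j-x_j^\circ\|\le(1-\alpha\mu)^{c-T}\big(\|x^0-x^\circ\|+\alpha\bar u\big)+\frac{\|\bar g\|}\mu+\alpha\kappa\bar u.
\end{equation}
If $c=T$, then $x_j=x^0$ and the claim is clear. If $c>T$, each $y_l$ that is read comes from an earlier update of run $p$ with counter at least $c-1$. The gradient step is $(1-\alpha\mu)$-Lipschitz, so \eqref{eq:induct} follows from \eqref{eq:approx} by induction over the updates.

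Taking $c-T=T-n\ge3T/4$ gives
\[
\|\tilde x_i-x^\circ\|\le(1-\alpha\mu)^{3T/4}\|x^0-x^\circ\|+\frac{\|\bar g\|}\mu+3\alpha\kappa\bar u.
\]
By the choice of $\alpha$,
\[
(1-\alpha\mu)^{3T/4}\le\max\{e^{-3T/(4\kappa)},T^{-3/2}\}\le\frac{2\kappa\ln T}{T}.
\]
Since $C\ge2\kappa$ and $\alpha\le2\ln T/(\mu T)$, we obtain \eqref{eq:run}.

\textbf{Step 3: a pilot run followed by a main run.} Suppose that $c_i^k\ge32m$. Then $z_i^k$ is the result of an even run $p\ge2$, and $c_i^k<T_{p+3}=16T_{p-1}$. Hence $T_{p-1}>2m$ and $T_{p-1}-n>m$. All reports for runs $p-1$ and $p$ are therefore created after some counter has reached $m$, so $\ell^{p-1},\ell^p\in\mc L(N)$. In particular, $h:=\ell^{p-1}_{(1)}\ge\lev(N_1)$. In both runs, $\ln T/T\le\epsilon:=\ln m/m\le1$.

Define
\[
V_j=\sup_r\|\nabla\hat f_{j,r}(x^\star)\|+\sup_r\|\nabla\check f_{j,r}(x^\star)\|+\sum_{r\ge0}\|\Delta^\star_{j,r}\|
\]
and $Q=\|x^0-x^\star\|+\max_jV_j/\mu$. Summing the rms of the noise over the levels gives $\rms(V_j)\le2\zeta+10\sigma$. Therefore,
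\begin{equation}\label{eq:Q}
\rms(Q)\le\|x^0-x^\star\|+\sqrt n(2\zeta+10\sigma)/\mu.
\end{equation}

Apply \eqref{eq:run} to run $p-1$ with $x^\circ=\check x_h$, so that $\bar g=0$. We have $\|\check x_h-x^\star\|\le\max_jV_j/\mu$. This gives $\|x^0-\check x_h\|\le Q$ and $\|g_j\|\le(1+\kappa)\mu Q$. The anchors used in run $p$ thus satisfy
\[
\eta:=\max_j\|b_j-\check x_h\|\le3\kappa CQ\epsilon.
\]

Now apply \eqref{eq:run} to run $p$ with $x^\circ=x^\star$. By \eqref{eq:cap}, the sum in \eqref{eq:phi} has at most $J$ terms, and the gradient of each is $L$-Lipschitz in the anchor. Hence
\[
\|\bar g\|\le U_N+JL\eta,\qquad\|g_j\|\le V_j+JL(Q+\eta).
\]
It follows that
\begin{align*}
\|z_i^k-x^\star\|&\le\frac{U_N}\mu+J\kappa\eta+C\epsilon\big(Q+J\kappa(Q+\eta)\big)\\
&\le\frac{U_N}\mu+8J\kappa^2C^2Q\epsilon.
\end{align*}
This is \eqref{eq:main} with $Y=8J\kappa^2C^2Q$, and \eqref{eq:Q} gives the bound on $\rms(Y)$.

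\subsection{Proof of Corollary \ref{cor:minimax}}\label{app:cor}

For the lower bound, apply Theorem \ref{thm:lower} to $\hat x=\limsup_kz_1^k$ on scalar problems. The proof of that theorem allows $\hat x$ to be infinite, and $|\hat x-x^\star|\le\limsup_k|z_1^k-x^\star|$.

For the upper bound, suppose that the counts dominate $N$ from iteration $k_0$ on. Since $c_j^k\le k$, the hypothesis of Theorem \ref{thm:upper} holds for every $m\ge\max\{n,k_0\}$. The counters tend to infinity and $Y$ is almost surely finite, so
\[
\limsup_{k\to\infty}\max_{i\in\mc V}\|z_i^k-x^\star\|\le U_N/\mu.
\]
The bound now follows from \eqref{eq:UN}.

If all counts tend to infinity, the last display holds with $N=(M,\dots,M)$ for every $M\ge2$. The corresponding $U_N$ is non-increasing in $M$, and its rms tends to zero by \eqref{eq:UN}. It therefore tends to zero almost surely, which proves the last claim.

\end{document}
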